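# A matrix cube theorem for the *k*th eigenvalue of a symmetric interval matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexpensive lower bounds on the eigenvalues of a symmetric interval matrix are obtained by subtracting a diagonal matrix from its centre. We prove that a suitable Gerschgorin scaling gives these bounds a guarantee which is independent of the order $n$ and holds even when eigenvalue ranges overlap. Suppose that, after the radii are multiplied by $c\sqrt{k}$, every member has at most $k\ge 1$ nonpositive eigenvalues, where $c$ is a large absolute constant. Then convex programming yields a single matrix which lies below every member of the original interval matrix and has at most $10k$ nonpositive eigenvalues. The resulting eigenvalue bound is computable in polynomial time. If only existence is required and the multiplier is $c\sqrt{k}/\alpha$ with $0<\alpha\le1$, the count drops to $(3+\alpha)k$, and to $(2+\alpha)k$ for a positive definite centre. Neither the order $\sqrt{k}$ nor the factor 2 can be improved. For certifying that all members are nonsingular with exactly one negative eigenvalue, we show that a semidefinite test loses nothing in the count and less than a factor 5.87 in the radii. Consequences for the enclosure of stationary points and transition states are derived.

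**Keywords:** interval matrix; eigenvalue bounds; matrix cube theorem; global optimization; index-1 saddle points

**AMS Subject Classification:** 65G40; 15A42; 90C26

## 1. Introduction

Deterministic global optimization methods obtain curvature information from an interval enclosure of the Hessian. A bound on the smallest eigenvalue gives convex underestimators [1]. Bounds on the other eigenvalues restrict the number of directions of negative curvature, and are used in the search for index-1 saddle points, or transition states [20]. Since even testing positive semidefiniteness of an interval matrix is NP-hard [18], one would like inexpensive bounds whose overestimation is known in advance.

Hertz [12] expressed the two outermost eigenvalue endpoints through exponentially many vertex matrices. The exact results of Deif [6] and Hladík et al. [15] for the other endpoints need assumptions on eigenvector signs or on the separation of the ranges. The branch-and-bound algorithm of Nerantzis and Adjiman [20] handles any eigenvalue, with or without overlap, but its iteration bound is exponential in $n^2$. At each node it applies Rohn's bound [14,21], which shifts the spectrum of the centre matrix uniformly.

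For the smallest eigenvalue, a guarantee is provided by the matrix cube theorem of Ben-Tal and Nemirovski [3] (see also [11]). A semidefinite program either certifies that all members are positive semidefinite, or shows that this property fails once the radii are multiplied by $\pi/2$. Related guarantees concern nonsingularity under nonsymmetric perturbations, with a factor of order $n$ in general [22] and a constant factor for equal radii [10]. We are not aware of a dimension-free guarantee for an individual intermediate eigenvalue with general radii. The obstacle is that the matrices with at most $k$ nonpositive eigenvalues do not form a convex set, and the subspace supplied by the Courant–Fischer theorem changes from member to member.

We show that one subspace can serve all members, at the price of a constant factor in its codimension and a factor of order $\sqrt{k}$ in the radii. Both losses are necessary. The subspace is certified by a scaled Gerschgorin shift, of the kind used in [1,13], applied to the radius matrix. The trade-off between the index of an eigenvalue and the quality of its bound resembles that in higher-order Cheeger inequalities [16]. The result concerns lower endpoints counted from the bottom of the spectrum and, after a change of sign, upper endpoints counted from the top.

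We also consider the *index-1 areas* of [20], where every member of the interval Hessian is nonsingular with exactly one negative eigenvalue. For these we prove a splitting theorem with no loss in codimension and a small explicit constant.

Section 2 fixes the notation. Section 3 gives the algorithm and the main theorems, which are proved in Section 4. Section 5 treats index-1 areas. Section 6 contains the extremal examples and the consequences for stationary points, and Section 7 concludes.

## 2. Preliminaries

The eigenvalues of a symmetric $n\times n$ matrix are ordered as $\lambda_n\le\dots\le\lambda_1$, and singular values as $\sigma_1\ge\sigma_2\ge\cdots$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\mathbf 1$ for the all-ones vector. Absolute values are taken entrywise. The compression of $H$ to a subspace $V$ is $H|_V$.

**Definition 1** (inflation). *Let $[M]$ have symmetric centre $C$ and symmetric radius matrix $\Delta\ge0$. For $\theta\ge0$,*
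$$[M]_\theta=\{C+E:\ E=E^T,\ |E|\le\theta\Delta\},$$
*so that $[M]=[M]_1$. The minimum of $\lambda_j$ over this set is $\underline{\lambda_j}([M]_\theta)$.*

**Definition 2** (nonpositive index). *The number of nonpositive eigenvalues of $H$ is $\nu(H)$, and $\nu([M])=\max_{H\in[M]}\nu(H)$.*

For $k<n$, we have $\nu([M])\le k$ exactly when $\underline{\lambda_{n-k}}([M])>0$. Also $\nu(H|_V)\le\nu(H)\le\nu(H|_V)+\operatorname{codim}V$.

**Definition 3** (scaled shift). *For a positive vector $p$, let $D(p)$ be the diagonal matrix with entries $D_{ii}=\sum_j\Delta_{ij}p_j/p_i$.*

The inequality $2|x_ix_j|\le (p_j/p_i)x_i^2+(p_i/p_j)x_j^2$ gives $|x|^T\Delta|x|\le x^TD(p)x$. Hence
$$C-D(p)\preceq H\quad\text{for all }H\in[M],\qquad\text{and}\qquad \lambda_j(C-D(p))\le\underline{\lambda_j}([M]). \tag{1}$$

A positive Perron vector of $\Delta$ gives Rohn's bound, which has no guarantee of the kind we seek. For instance, let $C=\operatorname{diag}(\Lambda,\Lambda,1,\dots,1)$, with $\Delta_{12}=\Delta_{21}=2$ the only nonzero radii. For $\Lambda>2\theta$ all members of $[M]_\theta$ are positive definite, yet Rohn's lower bound equals $-1$ for $n-2$ eigenvalues.

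We use the following form of Danskin's theorem [4]. Suppose that $g(s,Q)$ and $\nabla_sg(s,Q)$ are continuous, with $Q$ in a compact set. At an unconstrained local minimizer of $\max_Qg(s,Q)$, zero is a convex combination of the gradients $\nabla_s g$ at maximizing $Q$.

## 3. The scaling algorithm

The main result is a converse to (1).

**Theorem 3.1** *There is an absolute constant $c$ with the following properties. Let $k\ge1$ and $0<\alpha\le1$.*

*(a) If $\nu([M]_{c\sqrt k})\le k$, then $\nu(C-D(p))\le\nu(C)+9k\le10k$ for some $p>0$.*

*(b) If $\nu([M]_{c\sqrt k/\alpha})\le k$, then $\nu(C-D(p))\le\nu(C)+(2+\alpha)k\le(3+\alpha)k$ for some $p>0$.*

The scaling in (a) can be computed. Let $U$ be an $n\times d$ matrix with $U^TCU=I$, and let $\mu_1(p)\ge\dots\ge\mu_d(p)$ be the eigenvalues of $U^TD(p)U$. We want few of them to reach 1. For $1\le q\le d$ we therefore minimize
$$\Psi_q(s)=\sum_{a=1}^q\log\mu_a(p),\qquad p_i=e^{s_i}. \tag{2}$$
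Algorithm 1 combines this step with bisection on a spectral shift.

**Algorithm 1** Scaled lower bound

1. Inputs: $[M]$, $k$, $\epsilon$.
2. Set $\Delta'=\Delta+\epsilon(2ckn)^{-1}\mathbf 1\mathbf 1^T$, $p=\mathbf 1$, $u=\|C\|_\infty+\|\Delta\|_\infty$ and $l=-u$.
3. If $u-l\le\epsilon/2$, return $l$ and $p$. Otherwise set $t=(l+u)/2$.
4. If $\nu(C-tI)>k$, set $u=t$ and go to step 3.
5. Choose $U$ with $n-k$ columns, no zero row and $U^T(C-tI)U=I$.
6. Minimize $\Psi_{9k}$, formed from $U$ and $\Delta'$. Let $\hat p$ be a rational vector whose entries are within a factor $e^{1/4}$ of those of a minimizing $p$.
7. If $\lambda_{n-10k}(C-D(\hat p))>t$, set $l=t$ and $p=\hat p$. Otherwise set $u=t$. Go to step 3.

**Theorem 3.2** *For rational $[M]$, rational $\epsilon>0$ and $1\le k<n/10$, Algorithm 1 can be carried out in time polynomial in the input length, and its output satisfies*
$$\underline{\lambda_{n-k}}([M]_{c\sqrt k})-\epsilon\ \le\ l\ \le\ \lambda_{n-10k}(C-D(p))\ \le\ \underline{\lambda_{n-10k}}([M]).$$

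The degree of the polynomial does not depend on $k$.

## 4. Analysis of the bound

We show that if the optimal scaling leaves many large $\mu_a$, then one member of the inflated matrix has many negative eigenvalues. In Sections 4.1 and 4.2 we assume:

**(A)** All entries of $\Delta$ are positive, $U^TCU=I$, and $U$ has no zero row.

### 4.1 The optimal scaling

**Lemma 4.1** *The function $\Psi_q$ is convex and attains its minimum. Let $p$ be a minimizing scaling and $D=D(p)$. After $p$ is multiplied by a positive scalar, there is a matrix $Y\succeq0$ such that:*

*(i) $P=D^{1/2}YD^{1/2}$ satisfies $P\preceq I$ and $\operatorname{tr}P=q$;*

*(ii) every $x$ in the range of $Y$ lies in the range of $U$ and satisfies $x^TDx\ge\mu_q\,x^TCx$;*

*(iii) $Y_{ii}=p_i^2$ for all $i$.*

*Proof* Write $\Psi_q(s)=F(h(s))$, where
$$h_i(s)=\log\sum_j\Delta_{ij}e^{s_j}-s_i,\qquad F(h)=\max_{Q^TQ=I_q}\log\det\big(Q^TU^T\operatorname{diag}(e^{h})UQ\big).$$
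By the Cauchy–Binet formula, each determinant is a nonnegative combination of the functions $\exp\sum_{i\in J}h_i$ with $|J|=q$. So $F$ is convex and nondecreasing. The $h_i$ are convex, and hence so is $\Psi_q$.

Let $\Delta_{\min}$ be the least entry of $\Delta$ and $u_i^T$ the rows of $U$. Then
$$\mu_d\ge\Delta_{\min}\,\sigma_d(U)^2,\qquad \mu_1\ge\Delta_{\min}\,\frac{\max_ip_i}{\min_ip_i}\,\min_i\|u_i\|^2. \tag{3}$$
Since $\Psi_q$ is constant in the direction $\mathbf 1$, these bounds show that the minimum is attained.

For a maximizing $Q$, put $Y_Q=UQ(Q^TU^TDUQ)^{-1}Q^TU^T$. Then $D^{1/2}Y_QD^{1/2}$ is an orthogonal projector of rank $q$. The columns of $Q$ lie in the span of the eigenvectors of $U^TDU$ with eigenvalues at least $\mu_q$. Thus every convex combination $Y$ of such matrices satisfies (i) and (ii).

The derivative of the log-determinant with respect to $D_{ii}$ is $(Y_Q)_{ii}$. By Danskin's theorem, some such $Y$ satisfies
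$$\sum_j\Delta_{ij}p_ip_j\left(\frac{Y_{jj}}{p_j^2}-\frac{Y_{ii}}{p_i^2}\right)=0\qquad\text{for all }i.$$
Choosing $i$ with the largest ratio $Y_{ii}/p_i^2$ shows that all the ratios are equal. They are positive because $Y\ne0$, and rescaling $p$ gives (iii). ■

For this $p$, the weights $w_{ij}=\Delta_{ij}p_ip_j$ satisfy
$$\sum_jw_{ij}=D_{ii}p_i^2,\qquad\sum_{i,j}w_{ij}=\operatorname{tr}(DY)=q. \tag{4}$$

### 4.2 A perturbation with many large singular values

Gaussian rounding, as used in [3], produces one direction of negative curvature. To obtain many directions for the same matrix, we maximize a penalized log-determinant. We allow complex entries, because the Laplacian of the log-determinant along a complex line is a squared norm.

**Lemma 4.2** *Let $p$ satisfy (4), let $Z$ be a real $n\times N$ matrix with rows $z_i^T$, and let $\eta,\delta>0$. There is a complex symmetric matrix $E$ with $|E|\le\Delta$ such that, for*
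$$A=\delta^{-1}Z^TEZ,\qquad T=I-(I+AA^*)^{-1},$$
*we have*
$$q\le\frac{\operatorname{tr}T}{\eta}+2\operatorname{tr}(TZ^TDZ)+2\sum_iD_{ii}\big(p_i^2-\|z_i\|^2\big)_++\eta\delta^2N(N+1). \tag{5}$$

*Proof* Put $E_{ij}=t_{ij}\Delta_{ij}$. Among complex symmetric $t$ with $|t_{ij}|\le1$, choose one which maximizes
$$\log\det(I+AA^*)-\eta\sum_{i,j}w_{ij}|t_{ij}|^2.$$
Let $\mathcal F=\{(i,j):|t_{ij}|<1\}$ and $R=(I+AA^*)^{-1}$.

Shrinking $t$ towards zero is feasible, so the radial derivative $2\operatorname{tr}T-2\eta\sum w_{ij}|t_{ij}|^2$ is nonnegative. Therefore
$$\sum_{(i,j)\notin\mathcal F}w_{ij}\le\frac{\operatorname{tr}T}{\eta}. \tag{6}$$

Now let $\xi$ be complex symmetric and supported on $\mathcal F$. Then $t+\zeta\xi$ is feasible for small $\zeta\in\mathbb C$. It replaces $A$ by $A+\zeta B$, where $B=\delta^{-1}\sum\xi_{ij}\Delta_{ij}z_iz_j^T$. Since $A^T=A$, we have $(I+A^*A)^{-1}=R^T$. At $\zeta=0$,
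$$\partial_\zeta\partial_{\bar\zeta}\log\det\big(I+(A+\zeta B)(A+\zeta B)^*\big)=\operatorname{tr}\big(RB(I-A^*RA)B^*\big)=\operatorname{tr}(RBR^TB^*).$$
The last expression is $\|R^{1/2}B(R^{1/2})^T\|_F^2$. The Laplacian of the objective is nonpositive at a maximum. With $v_i=R^{1/2}z_i$, this gives
$$\Big\|\sum_{i,j}\xi_{ij}\Delta_{ij}v_iv_j^T\Big\|_F^2\le\eta\delta^2\sum_{i,j}w_{ij}|\xi_{ij}|^2.$$

Thus the linear map $\xi\mapsto\sum\xi_{ij}\Delta_{ij}v_iv_j^T$ has squared operator norm at most $\eta\delta^2$, when its domain carries the $w$-weighted norm. Its values are symmetric $N\times N$ matrices, so its rank is at most $N(N+1)/2$. Its squared Hilbert–Schmidt norm is therefore at most $\eta\delta^2N(N+1)/2$.

We bound the same norm from below in the coordinate basis. Put $r_i=\|v_i\|^2/p_i^2$. Since
$$\|v_iv_j^T+v_jv_i^T\|_F^2=2\|v_i\|^2\|v_j\|^2+2|v_i^*v_j|^2,$$
the unit basis element of a pair $i<j$ has an image of squared norm at least $w_{ij}r_ir_j$. For $i=j$ the value is exactly $w_{ii}r_i^2$. Hence
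$$\sum_{(i,j)\in\mathcal F}w_{ij}r_ir_j\le\eta\delta^2N(N+1). \tag{7}$$

Finally, $1\le r_ir_j+(1-r_i)_++(1-r_j)_+$. Multiply by $w_{ij}$ and sum over $\mathcal F$. By (4) and the identity $\|v_i\|^2=\|z_i\|^2-z_i^TTz_i$,
$$\sum_{i,j}w_{ij}(1-r_i)_+\le\sum_iD_{ii}\big(p_i^2-\|z_i\|^2\big)_++\operatorname{tr}(TZ^TDZ).$$
Together with (6) and (7), this proves (5). ■

### 4.3 The guarantee

Put $\theta_0=\pi/2$, and $\theta_k=c_0\sqrt k$ for $k\ge1$, where $c_0=3\cdot10^8$. The case $k=0$ of the next result is that of Ben-Tal and Nemirovski [3]. We include their argument for completeness.

**Proposition 4.3** *Let $C$ be positive definite on a subspace $V$, and suppose that $\nu(H|_V)\le k$ for all $H\in[M]_{\theta_k}$. Then, for some $p>0$,*
$$\nu(C-D(p))\le\operatorname{codim}V+9k.$$
*If moreover (A) holds, $V$ is the range of $U$ and $9\le 9k\le\dim V$, then $\mu_{9k}\le1/2$ at every minimizer of $\Psi_{9k}$.*

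*Proof* The first assertion is trivial if $\dim V\le9k$. By compactness, the hypothesis survives a small increase of all entries of $\Delta$ and a small perturbation of $V$. Increasing $\Delta$ only increases $D(p)$, so we may assume (A). Since $U^T(C-D)U$ has eigenvalues $1-\mu_a$, it suffices to prove $\mu_1<1$ for $k=0$, and the second assertion for $k\ge1$.

Let $k=0$. Apply Lemma 4.1 with $q=1$, and let $x$ be a centred Gaussian vector with covariance $Y$. Almost surely $x^TCx>\frac\pi2|x|^T\Delta|x|$. Standard Gaussian variables with correlation $r$ have mean absolute product $\frac2\pi(\sqrt{1-r^2}+r\arcsin r)\ge\frac2\pi$. Taking expectations gives $1/\mu_1\ge\operatorname{tr}(CY)>\sum w_{ij}=1$, as required.

Now let $k\ge1$ and $q=9k$. Suppose that $\mu_q>1/2$ at a minimizer, and take $Y$ and $P$ from Lemma 4.1. Set
$$\gamma=\frac1{100},\qquad N=\frac q{\gamma^2},\qquad\eta=\frac1\gamma,\qquad\delta=\frac{\gamma^3}{\sqrt q},\qquad\theta=\theta_k=\frac{\sqrt q}{\gamma^4}.$$

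*Step 1: choice of $Z$.* Let $Z=N^{-1/2}Y^{1/2}G$, where $G$ is an $n\times N$ standard Gaussian matrix. Define
$$\tilde P=D^{1/2}ZZ^TD^{1/2},\qquad a=\sum_iD_{ii}\big(p_i^2-\|z_i\|^2\big)_+,\qquad b=\|\tilde P-P\|_F.$$
Each $\|z_i\|^2/p_i^2$ has mean 1 and variance $2/N$, so $\mathbb Ea\le\frac12q\sqrt{2/N}$. The matrix $\tilde P$ is a sample covariance with mean $P$, so
$$\mathbb Eb^2=\frac{(\operatorname{tr}P)^2+\operatorname{tr}P^2}{N}\le\frac{2q^2}N.$$
We can therefore fix $Z$ with $a+b\le3q/\sqrt N=3\gamma\sqrt q$.

The matrix $\Gamma=Z^TDZ$ has the same nonzero eigenvalues as $\tilde P$, and $\tilde P-I\preceq\tilde P-P$. Writing $(\cdot)_+$ for the positive part of a symmetric matrix, we obtain
$$\|(\Gamma-I)_+\|_F\le b,\qquad\|\Gamma\|_F\le\sqrt q+b\le2\sqrt q. \tag{8}$$

*Step 2: all perturbations are close to low rank.* By Lemma 4.1(ii), the columns of $Z$ lie in $V$ and $Z^TCZ\preceq2\Gamma$. Let $E$ be real symmetric with $|E|\le\Delta$. By hypothesis $Z^T(C\pm\theta E)Z$ has at most $k$ negative eigenvalues, and so does the larger matrix $2\Gamma\pm\theta Z^TEZ$.

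Since $-\Gamma\preceq Z^TEZ\preceq\Gamma$, we can write $Z^TEZ=\Gamma^{1/2}K\Gamma^{1/2}$, with $K$ symmetric and supported on the range of $\Gamma$. At most $2k$ eigenvalues of $K$ lie outside $[-2/\theta,2/\theta]$. Split $K$ accordingly, and use $\|\Gamma^{1/2}K'\Gamma^{1/2}\|_F\le\|K'\|\,\|\Gamma\|_F$ for the small part $K'$. By (8), $Z^TEZ$ is within Frobenius distance $4\sqrt q/\theta$ of a matrix of rank at most $2k$.

*Step 3: contradiction.* Take $E$, $A$ and $T$ from Lemma 4.2, and apply Step 2 to the real and imaginary parts of $E$. Then $A$ is within squared Frobenius distance $32q/(\theta\delta)^2=32\gamma^2q$ of a matrix of rank at most $4k$. Consequently
$$\operatorname{tr}T=\sum_i\frac{\sigma_i(A)^2}{1+\sigma_i(A)^2}\le4k+32\gamma^2q\le\Big(\frac49+\gamma\Big)q\le\frac q2.$$
Since $0\preceq T\preceq I$, (8) gives $\operatorname{tr}(T\Gamma)\le\operatorname{tr}T+b\sqrt{\operatorname{tr}T}$. Also $2a\le2\gamma q$ because $q\ge9$, and $\eta\delta^2N(N+1)\le2\gamma q$. Substituting in (5),
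$$q\le\frac{\gamma q}2+\Big(\frac89+2\gamma+3\sqrt2\,\gamma\Big)q+2\gamma q+2\gamma q\le\Big(\frac89+11\gamma\Big)q<q,$$
a contradiction. ■

### 4.4 Reducing the codimension

The next lemma is a quantitative version of an argument of Flanders [7] on spaces of matrices of bounded rank. A matrix of maximal rank is replaced by one of maximal volume, in the spirit of [8].

**Lemma 4.4** *Let $\mathcal A=-\mathcal A$ be a compact convex set of symmetric $d\times d$ matrices. Suppose that $r<d$ and $\sigma_{r+1}(A)\le1$ on $\mathcal A$. There is a subspace $V$ of codimension $r$ such that, for all $A\in\mathcal A$ and $1\le j\le d-r$,*
$$\lambda_j(A|_V)<9\Big(\frac{r+j}{j}\Big)^{3/2}.$$

*Proof* Let $\mathcal B=\{A+F:A\in\mathcal A,\ F=F^T,\ \|F\|\le1\}$. Let $A_0\in\mathcal A$ maximize $\prod_{a\le r}(\sigma_a(A)+1)$, with maximum $v$. Put $m=r+j$. Every compression of a member of $\mathcal B$ to an $m$-dimensional subspace has determinant at most $2^jv$ in modulus.

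Let $W$ be spanned by eigenvectors of $A_0$ for its $r$ eigenvalues of largest modulus, and let $V=W^\perp$. Move these eigenvalues away from zero by 1, and replace the others by zero. This gives $B_0\in\mathcal B$ with kernel $V$ and $|\det B_0|_W|=v$.

Given $A\in\mathcal A$, let $S\subseteq V$ be spanned by eigenvectors for the $j$ largest eigenvalues of $A|_V$. Consider the polynomial
$$g(z)=v^{-1}\det\big((B_0+zA)|_{W\oplus S}\big).$$
Factoring $z$ out of the $j$ rows belonging to $S$ shows that the coefficient of $z^j$ is $\pm\det A|_S$. For real $t$ we have $(B_0+tA)/(1+|t|)\in\mathcal B$. With $\kappa=j/m$, the Cauchy–Schwarz inequality then gives
$$|g(t)|\le2^j(1+|t|)^m\le2^j(1+\kappa)^{m/2}(1+t^2/\kappa)^{m/2}.$$

Apply the maximum principle to $g(z)/(1\mp iz/\sqrt\kappa)^m$ in the upper and lower half-planes. For all complex $z$,
$$|g(z)|\le2^j(1+\kappa)^{m/2}(1+|z|/\sqrt\kappa)^m.$$
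On the circle $|z|=\kappa^{3/2}$ this is at most $(2e^{3/2})^j<9^j$. Cauchy's estimate yields $|\det A|_S|<(9\kappa^{-3/2})^j$, which implies the claim. ■

*Proof of Theorem 3.1* Take $c=421c_0$, and let $V_0$ be the positive eigenspace of $C$. Its codimension is $\nu(C)\le k$. Part (a) is Proposition 4.3 applied to $V_0$.

For (b), put $\theta=c\sqrt k/\alpha$. We may assume $\dim V_0>2k$. Let $U$ have range $V_0$ and satisfy $U^TCU=I$. The set
$$\mathcal A=\{\theta U^TEU:\ E=E^T,\ |E|\le\Delta\}$$
satisfies the hypothesis of Lemma 4.4 with $r=2k$, because $\nu(I\pm A)\le k$.

Put $j=1+\lfloor\alpha k/9\rfloor$ and $\beta=9((2k+j)/j)^{3/2}$. The lemma gives $V\subseteq V_0$, of codimension $\nu(C)+2k$ in $\mathbb R^n$, such that $\nu(H|_V)\le j-1$ for all $H\in[M]_{\theta/\beta}$. Since $\alpha k/9\le j\le k$,
$$\beta\sqrt j=\frac{9(2k+j)^{3/2}}{j}\le\frac{421\sqrt k}{\alpha}.$$
Thus $\theta/\beta\ge c_0\sqrt j\ge\theta_{j-1}$. Proposition 4.3 now gives $\nu(C-D(p))\le\nu(C)+2k+9(j-1)\le\nu(C)+(2+\alpha)k$. ■

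### 4.5 Correctness and running time

*Proof of Theorem 3.2* Put $\lambda^*=\underline{\lambda_{n-k}}([M]_{c\sqrt k})$. Replacing $\Delta$ by $\Delta'$ lowers this value by at most $\epsilon/2$. So if $t<\lambda^*-\epsilon/2$, step 4 does not reject $t$, and Proposition 4.3 applies to the centre $C-tI$ and the radii $\Delta'$.

Passing from the minimizer to $\hat p$ changes each diagonal entry of the shift by a factor of at most $e^{1/2}<2$. Hence $\mu_{9k}(\hat p)<1$, and the test in step 7 succeeds. The inequalities $u\ge\lambda^*-\epsilon/2$ and $l\le\lambda_{n-10k}(C-D(p))$ therefore hold throughout. With (1), they give the stated bounds.

There are polynomially many bisections, and steps 4 and 7 are inertia computations for rational matrices. In step 5, symmetric elimination gives a rational basis $U_0$ of a positive subspace. A perturbation of polynomial bit length removes any zero rows. We take $U=U_0(U_0^T(C-tI)U_0)^{-1/2}$, whose row norms and singular values have polynomially bounded logarithms.

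For step 6, fix $s_n=0$. By (3), the minimizer lies in a cube of polynomial side length. The Hessian of $h_i$ is the covariance matrix of a distribution on the coordinate vectors, with probabilities proportional to $\Delta'_{ij}e^{s_j}$. So on this cube all the $h_i$ are strongly convex, with a common modulus $\omega$ such that $\log(1/\omega)$ is polynomially bounded.

The function $F$ is convex and nondecreasing, and $F(h+y\mathbf 1)=F(h)+qy$. It follows that $\Psi_q$ is $q\omega$-strongly convex on the cube, and polynomially many bits of accuracy in its value give the accuracy required in step 6. The function can be evaluated to this precision in polynomial time, so the ellipsoid method [9, Section 4.3] completes the step in polynomial time. ■

## 5. Index-1 areas

Call a symmetric matrix *index-1* if it is nonsingular and has exactly one negative eigenvalue. In this section $n\ge2$.

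### 5.1 A splitting theorem

**Theorem 5.1** *Let $\mathcal E=-\mathcal E$ be a compact convex set of symmetric matrices, and suppose that every member of $\mathcal K=C+\mathcal E$ is index-1. Then there is a vector $e$ with $e^THe<0$ for all $H\in\mathcal K$. There is also a hyperplane $V$ such that*
$$|x^TEx|<(2+\sqrt3)\,x^TCx\qquad\text{for all }E\in\mathcal E\text{ and }x\in V\setminus\{0\}.$$

*Proof* Enlarge $\mathcal E$ by adding the matrices $tI$ with $|t|\le t_0$, where $t_0>0$ is small enough to preserve the hypothesis. It suffices to prove the non-strict inequality for the enlarged set.

*Step 1: orientation.* Let $H_0$ maximize $\lambda_n$ over $\mathcal K$. This eigenvalue is simple, with unit eigenvector $e$, so first-order optimality gives $e^THe\le e^TH_0e<0$ on $\mathcal K$.

Let $\mathcal N$ be the set of $x\ne0$ with $x^THx\le0$ for some $H\in\mathcal K$. For such $x$ and $H$ we have $e^THx\ne0$, because $H$ is positive definite on $\{y:e^THy=0\}$. For fixed $x$ these matrices $H$ form a convex set, so the sign of $e^THx$ depends only on $x$. (A similar argument gives common interlacing for convex sets of real-rooted polynomials [5].)

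This sign divides $\mathcal N$ into disjoint sets $\mathcal N^+$ and $\mathcal N^-=-\mathcal N^+$. By compactness, both are closed in $\mathbb R^n\setminus\{0\}$. Any segment which joins them and avoids zero therefore contains a point outside $\mathcal N$.

*Step 2: the best hyperplane.* For a hyperplane $V$ on which $C$ is positive definite, let $\tau(V)$ be the maximum of $x^TEx/x^TCx$ over $E\in\mathcal E$ and nonzero $x\in V$. Since $\tau(V)\ge t_0/\lambda_{\min}(C|_V)$, this continuous function attains its minimum $\tau$. We may suppose $\tau>1$. Choose coordinates in which the minimizing hyperplane is $\mathbb R^{n-1}\times\{0\}$ and
$$C=\begin{pmatrix}I&0\\0&-1\end{pmatrix},\qquad E=\begin{pmatrix}A&b\\b^T&a\end{pmatrix}.$$
Then $\|A\|\le\tau$ for every $E\in\mathcal E$.

Nearby hyperplanes consist of the vectors $(y,w^Ty)$. For a unit vector $y$, the gradient of the quotient in $w$ at $w=0$ is $2(b^Ty)y$. Danskin's theorem gives finitely many $E_i\in\mathcal E$ and unit vectors $y_i$ with $A_iy_i=\tau y_i$, such that zero is a convex combination of the vectors $(b_i^Ty_i)y_i$.

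The matrix $H_i=C-E_i/\tau$ lies in $\mathcal K$ and maps $(y_i,0)$ to $(0,-b_i^Ty_i/\tau)$. It is nonsingular, so we can choose the sign of $y_i$ to make $b_i^Ty_i>0$. The last coordinate of $e$ is nonzero. Hence all the vectors $(y_i,0)$ lie in the same one of $\mathcal N^\pm$. Moreover,
$$\sum_i\pi_iy_i=0\qquad\text{for some }\pi_i>0\text{ with }\sum_i\pi_i=1. \tag{9}$$

*Step 3: pairs.* Put $s_{ij}=y_i^Ty_j$ and $P_i=\tau I-A_i$. Then $0\preceq P_i\preceq2\tau I$ and $P_iy_i=0$. If $y_i\ne y_j$, Step 1 gives a nonzero $x=t_1y_i-t_2y_j$, with $t_1,t_2>0$, such that $(x,0)\notin\mathcal N$. So $x^TAx\le\|x\|^2$ for every $E\in\mathcal E$, and in particular
$$t_2^2\,y_j^TP_iy_j\ge(\tau-1)\|x\|^2,\qquad t_1^2\,y_i^TP_jy_i\ge(\tau-1)\|x\|^2.$$
Multiply these inequalities, take square roots and use $\|x\|^2\ge2t_1t_2(1-s_{ij})$. By the arithmetic–geometric mean inequality,
$$\tfrac12\big(y_j^TP_iy_j+y_i^TP_jy_i\big)\ge2(\tau-1)(1-s_{ij}). \tag{10}$$
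This also holds when $y_i=y_j$. The left side is at most $2\tau(1-s_{ij}^2)$, so $s_{ij}\ge-1/\tau$ for all $i,j$.

*Step 4: averaging.* Let $Y=\sum\pi_iy_iy_i^T$, which has trace 1. By (9) and Step 3, the matrix with entries $\pi_j(1+\tau s_{ij})$ is stochastic. If $Yz=\lambda z$ with $\lambda>0$ and $z\neq0$, then $(y_i^Tz)_i$ is an eigenvector of this matrix with eigenvalue $\tau\lambda$. Therefore $\|Y\|\le1/\tau$.

Let $\bar A=\sum\pi_iA_i$. Averaging (10) with weights $\pi_i\pi_j$ and using (9) gives $\tau-\operatorname{tr}(\bar AY)\ge2(\tau-1)$. The matrix $I+\bar A$ is a compression of a member of $\mathcal K$, so it has at most one negative eigenvalue. Thus $-\bar A\preceq I+(\tau-1)zz^T$ for some unit vector $z$, and
$$\tau-2\le-\operatorname{tr}(\bar AY)\le1+\frac{\tau-1}{\tau}.$$
This says that $\tau^2-4\tau+1\le0$, so $\tau\le2+\sqrt3$. ■

### 5.2 A semidefinite test

For $i\le j$, let $E^{ij}$ be the symmetric matrix with $\Delta_{ij}$ in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Put $\mathcal L_X(H)=\frac12(X^TH+HX)$. Consider the following linear matrix inequalities in a square matrix $X$ and symmetric matrices $Z^{ij}$:
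$$Z^{ij}\succeq\pm\mathcal L_X(E^{ij})\quad(i\le j),\qquad\mathcal L_X(C)-\sum_{i\le j}Z^{ij}\succeq I. \tag{11}$$

**Theorem 5.2** *Let $C$ be index-1, and let $\theta^*=\frac\pi2(2+\sqrt3)<5.87$. If (11) is feasible, then every member of $[M]$ is index-1. Conversely, if every member of $[M]_{\theta^*}$ is index-1, then (11) is feasible, and $\lambda_{n-1}(C-D(p))>0$ for some $p>0$.*

*Proof* Feasibility gives $\mathcal L_X(H)\succeq I$ for all $H\in[M]$. So no member is singular, and by connectedness all members have the inertia of $C$.

Conversely, apply Theorem 5.1 to $[M]_{\theta^*}$. It gives a vector $e$ with $e^TCe+|e|^T\Delta|e|<0$, and a hyperplane on which all members of $[M]_{\pi/2}$ are positive definite. By Proposition 4.3 with $k=0$, some $C-D(p)$ is positive definite on a hyperplane $V$. Clearly $e\notin V$.

Write $x=y+te$ with $y\in V$, and define $Xx=y-te$. Then $x^T\mathcal L_X(H)x=y^THy-t^2e^THe$. For $i<j$ define
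$$x^TZ^{ij}x=\Delta_{ij}\Big(\frac{p_j}{p_i}y_i^2+\frac{p_i}{p_j}y_j^2+2t^2|e_ie_j|\Big),$$
and use half of this expression for $i=j$. The first inequalities in (11) hold. The left side of the last one is the positive definite form
$$y^T(C-D(p))y-t^2\big(e^TCe+|e|^T\Delta|e|\big).$$
Multiplying all the variables by a large scalar gives (11). ■

## 6. Examples and consequences

Call a subspace *common* if every member of $[M]$ is positive semidefinite on it. By (1), there is always a common subspace of codimension $\nu(C-D(p))$. The next two examples restrict all common subspaces, so they apply to any certificate of this form.

### 6.1 Example 1: the order $\sqrt k$ is necessary

Let $\theta<\sqrt{k+1}$, and choose $a\in(1,2]$ with $a\theta<\sqrt{k+1}$. Take $C=I$ and $\Delta=(a/n)\mathbf 1\mathbf 1^T$. Every member $I+E$ of $[M]_\theta$ has $\|E\|_F\le a\theta$. Hence
$$\underline{\lambda_{n-k}}([M]_\theta)\ge1-\frac{a\theta}{\sqrt{k+1}}>0. \tag{12}$$

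Let $\Pi$ be the orthogonal projector onto a common subspace of dimension $d\geq1$. By averaging, some $z\in\{\pm1\}^n$ has $\|\Pi z\|^2\ge d$. Testing the member $I-(a/n)zz^T$ on $\Pi z$ gives $d\le n/a$. So the codimension is at least $(1-1/a)n$. For an inflation below $\sqrt{k+1}$, it cannot be bounded by any function of $k$.

### 6.2 Example 2: the factor 2 is necessary

In $\mathbb R^4$ let $S=\{(u_1,\,u_2,\,u_1+u_2,\,u_1-u_2):u\in\mathbb R^2\}$. Take $C=I+\Lambda\Pi$, where $\Pi$ projects onto $S^\perp$. Let the only nonzero radii be $\Delta_{12}=\Delta_{21}=4$ and $\Delta_{34}=\Delta_{43}=2$.

Every perturbation restricts on $S$ to a combination of the traceless forms $u_1u_2$ and $u_1^2-u_2^2$. So each $H\in[M]_\theta$ has a unit vector $x\in S$ with $x^THx\ge1$. If $\Lambda$ is large enough in terms of $\theta$, then $H$ is positive definite on $\mathbb Rx\oplus S^\perp$. Thus $\nu([M]_\theta)\le1$.

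On the other hand, every nonzero $x\in S$ satisfies
$$|x|^T\Delta|x|=8|u_1u_2|+4|u_1^2-u_2^2|\ge4\|u\|^2>3\|u\|^2=x^TCx.$$
A common subspace therefore meets $S$ only at zero. The direct sum of $k$ copies has $C\succ0$ and $\nu([M]_\theta)\le k$, while every common subspace has codimension at least $2k$. Here $\theta$ is arbitrary.

### 6.3 Enclosure of stationary points

Let $B$ be a box of diameter $R$, and let $f$ be a $C^2$ function whose Hessians on $B$ lie in $[M]$. Let $\|H\|\le L$ on $[M]$. Call $x^*\in B$ *stationary* if $\nabla f(x^*)^T(x-x^*)\ge0$ for all $x\in B$. This includes all saddle points and all minimizers over $B$.

Vavasis [23] showed that approximate quadratic programming is exponential only in the number of negative eigenvalues. Theorem 3.2 gives an analogue for general functions.

**Corollary 6.1** *Suppose that $[M]$ is rational, $1\le k<n/10$ and $\underline{\lambda_{n-k}}([M]_{c\sqrt k})\ge3\mu>0$. Then one can construct at most*
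$$\Big(1+\frac{3L^2R}{\mu^2\epsilon}\Big)^{10k}$$
*strongly convex minimization problems on $B$, such that every stationary point of $f$ is within distance $\epsilon$ of the solution of one of them.*

*Proof* Algorithm 1 gives $p$ with $\lambda_{n-10k}(C-D(p))\ge2\mu$. Let the rows of $W$ be orthonormal eigenvectors for the $10k$ smallest eigenvalues of $C-D(p)$. Write $x=y+w$, with $y\in\ker W$ and $w\perp\ker W$. For $H\in[M]$,
$$x^THx\ge2\mu\|y\|^2-2L\|y\|\|w\|-L\|w\|^2\ge\mu\|x\|^2-\Lambda\|w\|^2,\qquad\Lambda=3L^2/\mu,$$
where we used $\mu\le L$. Thus $f_u(x)=f(x)+\frac\Lambda2\|Wx-u\|^2$ is $\mu$-strongly convex on $B$. Let $x_u$ be its minimizer.

If $x^*$ is stationary, the first-order conditions at $x^*$ and $x_u$ give
$$\mu\|x^*-x_u\|^2\le\big(\nabla f_u(x^*)-\nabla f_u(x_u)\big)^T(x^*-x_u)\le\Lambda\|Wx^*-u\|\,\|x^*-x_u\|.$$
It suffices to let $u$ run over a $(\mu\epsilon/\Lambda)$-net of a ball of radius $R/2$ containing $WB$. Such a net exists with the stated size. ■

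The order of the inflation is again optimal, by a hidden-direction argument of the kind used in [19].

**Proposition 6.2** *Fix $k$ and $\theta<\sqrt{k+1}$. There are instances in every dimension $n>k$, with $L\le3$, $R=2$ and $\underline{\lambda_{n-k}}([M]_\theta)$ bounded below by a positive constant, for which the following holds. Any deterministic method which evaluates $f$, $\nabla f$ and $\nabla^2f$ in $B$, and returns points of $B$ within $1/4$ of all stationary points, needs $e^{\Omega(n)}$ evaluations and returned points in total.*

*Proof* Take $[M]$ from Example 1, so that (12) holds, and let $B=[-n^{-1/2},n^{-1/2}]^n$. Put $\delta=(a-1)/(4a)\le1/8$. Let the $C^2$ function $\phi$ vanish on $(-\infty,\delta]$, with $\phi''$ rising linearly to $a$ on $[\delta,3\delta]$ and constant afterwards. Then $\phi'(1/2)=1/2$.

For a vertex $z$ of $B$, the function $f_z(x)=\frac12\|x\|^2-\phi(z^Tx)$ has its Hessians in $[M]$ and an index-1 saddle point at $z/2$. By Hoeffding's inequality, each $x\in B$ satisfies $z^Tx\ge\delta$ for at most a fraction $e^{-n\delta^2/2}$ of the vertices.

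Run the method on $\frac12\|x\|^2$. If it evaluates and returns fewer than $e^{n\delta^2/2}$ points, then some vertex $z$ has $z^Tx<\delta$ at all of them. The run on $f_z$ is identical, and it returns no point within $1/4$ of $z/2$. ■

Local saddle searches are known to converge in index-1 regions under additional hypotheses [17]. The certificate (11) gives a method that needs no suitable starting point.

**Corollary 6.3** *Let $C$ be index-1 and let $X$ be part of a solution of (11). Then $O(n^2\log(2+\|X\|L^2R/\epsilon))$ gradient evaluations suffice either to find $x\in B$ with $\|\nabla f(x)\|\le\epsilon$, or to prove that $B$ contains no transition state.*

*Proof* Run the ellipsoid method from the smallest ellipsoid containing $B$. At a centre outside $B$, cut with a violated bound. At a centre $x\in B$, stop if $\|\nabla f(x)\|\le\epsilon$. Otherwise keep the half-space $g^T(y-x)\le0$, where $g=X^T\nabla f(x)$.

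Suppose that $\nabla f(x^*)=0$ for some $x^*\in B$, and put $d=x-x^*$. Then $\nabla f(x)=Hd$ for an averaged Hessian $H\in[M]$. Hence $g^Td\ge\|d\|^2$, $\|g\|\le\|X\|L\|d\|$ and $\|d\|>\epsilon/L$. Every cut therefore keeps the points of $B$ within distance $r=\epsilon/(\|X\|L^2)$ of $x^*$. These points occupy at least a fraction $\min(1,r/R)^n$ of $B$. The volume of the ellipsoid falls below this within the stated number of steps. If the method has not stopped by then, no such $x^*$ exists. ■

## 7. Conclusions

A scaled Gerschgorin shift, chosen by convex programming, bounds the lower endpoints of the eigenvalue ranges with losses that are independent of the order of the matrix and of any overlap. The losses are a constant factor in the position of the eigenvalue, counted from the bottom, and a factor of order $\sqrt k$ in the radii. For a positive definite centre, Theorem 3.1(b) and Examples 1 and 2 identify the best factor in the position as 2, up to an arbitrarily small excess, and the best order of inflation as $\sqrt k$. For index-1 areas the position is preserved, and the factor in the radii is below 5.87.

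The constant $c$ produced by our proof is very large. We have not tried to optimize it, and Theorem 3.2 should be read as an asymptotic guarantee. The bound returned by Algorithm 1 is nevertheless valid for every input, by (1). We do not know whether the term $\nu(C)$ can be removed from Theorem 3.1(b), or whether the scaling in that statement can be found in polynomial time. Our results also give no guarantee for $\overline{\lambda_{n-1}}$, the endpoint used in the exclusion test of [20].
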